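# The Low-Rank Barrier of Attention Without Orthonormal Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

At Gaussian initialization, the hardmax attention matrix of $n$ orthonormal tokens is known to have expected rank at most $(1-1/e)n+1\approx0.63n$. Orthonormality makes the rows independent, but it also excludes correlated tokens and every context longer than the embedding dimension. We remove this assumption. (i) For every input and head dimension, the expected rank is at most $(1-1/e+Ce^{-c\kappa^2})n$, where $\kappa^2$ is the stable dimension of the token set. The optimal constant $1-1/e$ therefore holds as soon as the tokens are high-dimensional in this weak sense. For normalized tokens, it suffices that a growing number of them are pairwise separated by a fixed angle, whatever the others are. (ii) For every input, including low-dimensional ones, and every key matrix, the expected rank is at most $(\operatorname{erf}(\sqrt\pi/2)+o(1))n\approx0.79n$. The proofs replace independence of the rows by convexity of the set of queries that select a given key.

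## 1 Introduction

A Transformer (Vaswani et al., 2017) moves information between tokens through its attention matrices. The rank of such a matrix limits how many linearly independent combinations of tokens a head can produce. Anonymous (n.d.) reported that this rank changes little during training, which motivates studying it at initialization. For Gaussian weights, zero temperature and large $n$, their main theorem states that

$$\mathbf X\mathbf X^\top=\mathbf I_n\quad\Longrightarrow\quad \mathbb E_{\mathbf W_q}\operatorname{rank}\big(\operatorname{hardmax}(\mathbf X\mathbf W_q\mathbf W_k^\top\mathbf X^\top)\big)\le(1-e^{-1})n+1.\tag{1}$$

The hypothesis forces the embedding dimension to be at least $n$. The proof needs it to turn the rank into a birthday problem with independent draws. This leaves two questions:

1. Does the constant $1-1/e$ survive strong correlations and long contexts?
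2. Can any input, however carefully designed, bring the expected rank close to $n$?

Our contributions are as follows.

1. **The sharp barrier for correlated inputs.** The constant $1-1/e$ holds for every input, up to an error that is exponentially small in the stable dimension of the tokens (Theorem 1). For example, if all pairwise cosines are at most $0.99$, the expected rank is at most $(1-1/e)n+O(n^{1-c})$ (Corollary 1).
2. **An unconditional barrier.** No choice of input, head dimension and key matrix gives expected rank above $(0.79+o(1))n$ (Theorem 2).

Section 2 reviews earlier work, Section 3 expresses the rank through convex cones, and Section 4 states the results. The appendix contains the complete proofs.

**Notations.** Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries, and $\mathbf g$ denotes a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change between occurrences.

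## 2 Related Work

Bhojanapalli et al. (2020) studied the bottleneck caused by small heads, and Dong et al. (2021) studied the loss of rank with depth. Nait Saada et al. (2024), Hayase & Karakida (2026) and Jerschow (2026) analyze spectra of random softmax attention at positive temperature. Yang (2026) estimates the probability that two rows select the same key, including under hardmax, for independent Gaussian tokens in fixed dimension. The closest result to ours is (1). We also recall a later manuscript, *On the limitation and redundancy of Transformers: a rank perspective*, that allows perturbations of $\mathbf X\mathbf X^\top=\mathbf I_n$ that are polynomially small in $n$. We could not consult it.

Our tools come from convex geometry. Lemma 1 is a one-sided relative of the inequality of Šidák (1967). Its one-dimensional comparison is in the spirit of Szarek & Werner (1999). Centering the factors is the idea behind the inequality of Nakamura & Tsuji (2025), and Mulgund (2026) applies centered product inequalities to Gaussian maxima.

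Lemma 2 uses the sign selection of Bang (1951). It is a Gaussian form of the problem of partially covering a ball by planks (Bezdek, 2013), for which we recall a solution by Bakaev and Polyanskii. We prove both lemmas and claim priority for neither. Our contribution is to show that one of them controls every small cell of an attention head, and to derive the rank bounds from this.

## 3 Attention Rank for Correlated Inputs

### 3.1 Formulations

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]^\top\in\mathbb R^{n\times d}$ have nonzero rows, with $n\ge2$, and let $\mathbf W_q,\mathbf W_k\in\mathbb R^{d\times d_h}$. No relation between $n$, $d$ and $d_h$ is assumed. The hardmax replaces each row by the indicator of its largest entry, with ties resolved in favor of the smallest index. We study

$$R(\mathbf X):=\operatorname{rank}\big(\operatorname{hardmax}(\mathbf X\mathbf W_q\mathbf W_k^\top\mathbf X^\top)\big),$$

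which is the number of distinct columns selected. Throughout, $\mathbf W_q$ is Gaussian.

Fix $\mathbf W_k$, and let the keys $\mathbf k_j$ be the rows of $\mathbf K=\mathbf X\mathbf W_k$. The *cell* of key $j$ is the polyhedral cone

$$\mathcal C_j:=\{\mathbf q\in\mathbb R^{d_h}:\langle\mathbf q,\mathbf k_j-\mathbf k_l\rangle\ge0\text{ for all }l\},$$

except that $\mathcal C_j:=\emptyset$ if $\mathbf k_j$ repeats an earlier key. The cells partition $\mathbb R^{d_h}$ up to null sets.

Rescaling a row does not change its maximizer. We therefore put $\mathbf u_i=\mathbf x_i/\|\mathbf x_i\|$ and use the queries $\mathbf q_i=\mathbf W_q^\top\mathbf u_i$, each of which is standard Gaussian. Let $N_j=\#\{i:\mathbf q_i\in\mathcal C_j\}$ and $\lambda_j=\mathbb E_{\mathbf W_q}N_j=n\gamma(\mathcal C_j)$. Then

$$\mathbb E_{\mathbf W_q}R(\mathbf X)=\sum_{j=1}^n\mathbb P(N_j\ge1),\qquad\sum_{j=1}^n\lambda_j=n.\tag{2}$$

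Let $\boldsymbol\Gamma=[\langle\mathbf u_i,\mathbf u_j\rangle]$ be the matrix of cosines. We measure the dimension of the token set by the ratio of its Gaussian width to its diameter,

$$\kappa(\mathbf X):=\frac{\mathbb E\max_j\langle\mathbf g,\mathbf x_j\rangle}{\max_{j,l}\|\mathbf x_j-\mathbf x_l\|},$$

with $\kappa=0$ if all rows coincide. Up to an absolute factor, $\kappa^2$ is the *stable dimension* of Vershynin (2018, Section 7.6). We define $\kappa(\mathbf K)$ in the same way from the keys.

### 3.2 Discussions

For orthonormal inputs, $\mathbb P(N_j=0)=(1-\gamma(\mathcal C_j))^n$. In general this formula is not even a lower bound. Two opposite tokens both miss a cell of measure $p\in(0,1/2]$ with probability $1-2p<(1-p)^2$. Correlations can thus spread the queries over the cells more evenly than independent sampling does, and we must bound how much can be gained in this way.

## 4 Fine-Grained Theoretical Analysis

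**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $n,d,d_h$ and $\mathbf X$.*

*(i) For every fixed $\mathbf W_k$,*
$$\mathbb E_{\mathbf W_q}R(\mathbf X)\le\big(1-e^{-1}+Ce^{-c\kappa(\mathbf K)^2}\big)n.$$

*(ii) If $\mathbf W_k$ is Gaussian and independent of $\mathbf W_q$, then*
$$\mathbb E R(\mathbf X)\le\big(1-e^{-1}+Ce^{-c\kappa(\mathbf X)^2}\big)n.$$

The following consequences have hypotheses that are easy to check.

**Corollary 1.** *In the setting of Theorem 1(ii), let $\rho\in[0,1)$. Then $\mathbb ER(\mathbf X)\le(1-e^{-1}+C\varepsilon)n$ in each of these cases.*

*(a) The tokens have equal norms, some $m$ of them have pairwise cosines at most $\rho$, and $\varepsilon=m^{-c(1-\rho)}$.*

*(b) The norms are arbitrary, all pairwise cosines are at most $\rho$, and $\varepsilon=n^{-c(1-\rho)}$.*

*(c) The input is arbitrary, and $\varepsilon=(\|\boldsymbol\Gamma\|_{\rm op}/n)^c$.*

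Theorem 1 gives little when the tokens lie near a space of small dimension. The next result covers those inputs too.

**Theorem 2.** *For all $n,d,d_h$, every input $\mathbf X$ and every fixed $\mathbf W_k$,*

$$\mathbb E_{\mathbf W_q}R(\mathbf X)\le\Big(\operatorname{erf}\big(\tfrac{\sqrt\pi}2\big)+\frac{C}{(\log n)^{1/4}}\Big)n,\qquad\operatorname{erf}\big(\tfrac{\sqrt\pi}2\big)=0.7899\ldots$$

**Proof sketch.** By (2), we need to show that a cell is often empty.

1. Choose a direction $\mathbf e$ and condition on the components of all queries orthogonal to it. The cell is empty exactly when $n$ correlated scalar Gaussians avoid $n$ intervals.
2. If the Gaussian barycenter of the cell is far from the origin, let $\mathbf e$ point to it. The intervals are then remote half-lines, and the Poisson bound $e^{-\lambda_j}$ holds approximately under every correlation structure (Lemma 1).
3. When $\kappa$ is large, the other cells contribute little to the rank. This gives Theorem 1.
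4. A small cell whose barycenter is not far away must be thin in some direction (Lemma 3). In that direction the intervals are short, and a plank inequality applies (Lemma 2). This gives Theorem 2.

**Remark 1 (Optimality).** The constant in Theorem 1 cannot be lowered. For orthonormal tokens, $\kappa(\mathbf X)^2$ has order $\log n$. As $d_h\to\infty$ we have $\mathbf K\mathbf K^\top/d_h\to\mathbf I_n$, so $\gamma(\mathcal C_j)\to1/n$ and $\mathbb ER\to n-n(1-1/n)^n>(1-1/e)n$. Independence of the weight matrices cannot be dropped either. If $\mathbf W_q=\mathbf W_k$ and $d_h\to\infty$, distinct unit tokens select themselves and the rank tends to $n$.

**Remark 2 (Nearly orthonormal inputs).** Very close to orthonormality, a direct estimate has a smaller remainder than Theorem 1. Suppose $\boldsymbol\Gamma\succeq b\mathbf I_n$ with $0<b\le1$. Theorem 1(ii) of Chen et al. (2015) gives $\mathbb E\prod_if_i(\mathbf q_i)\ge\prod_i(\mathbb Ef_i(\mathbf q_i)^b)^{1/b}$ for measurable $f_i\ge0$. Hence $\mathbb P(N_j=0)\ge(1-\lambda_j/n)^{n/b}$, and by convexity

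$$\mathbb E_{\mathbf W_q}R\le n-n(1-1/n)^{n/b}\le(1-e^{-1})n+1+(1-b)n.$$

The last step uses that $(1-1/n)^n\ge e^{-1}-1/n$ and that $b\mapsto e^{-L/b}$ is 1-Lipschitz for $L\ge1$. At $b=1$ this is (1).

**Remark 3 (Long contexts).** Corollary 1(a) places no upper bound on $n$ in terms of $d$, and no condition on the angles of the remaining $n-m$ tokens. They may be repeated, clustered or adversarially chosen.

## 5 Conclusion

The rank deficiency of hardmax attention at initialization does not depend on orthonormal inputs. The optimal asymptotic fraction is $1-1/e$ over all inputs of growing stable dimension. Over all inputs without restriction, it lies between $1-1/e$ and $\operatorname{erf}(\sqrt\pi/2)$. We have not closed this last gap, which concerns only token sets of bounded stable dimension. We have also not optimized $c$ and $C$, so the bounds should be read asymptotically.

## References

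Anonymous. On the efficiency of Transformers: The effect of attention rank. Manuscript under double-blind review, n.d.

T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2, 1951.

K. Bezdek. Tarski's plank problem revisited. In *Geometry: Intuitive, Discrete, and Convex*, 2013.

S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, and S. Kumar. Low-rank bottleneck in multi-head attention models. *ICML*, 2020.

W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 280, 2015.

Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

T. Hayase and R. Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033, 2026.

A. Jerschow. Bulk-edge sticking beyond the Perron mode in Gaussian softmax attention. arXiv:2609.23949, 2026.

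M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

A. Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

T. Nait Saada, A. Naderi, and J. Tanner. Mind the gap: A spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799, 2024.

S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. Preprint, 2025.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

S. Szarek and E. Werner. A nonsymmetric correlation inequality for Gaussian measure. *J. Multivariate Anal.*, 68, 1999.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

N. Yang. Gaussian self-attention at long contexts: Sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.

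## A Appendix

We use four classical facts (Ledoux, 2001; Vershynin, 2018).

- **Prékopa–Leindler.** Let $\theta_i>0$ sum to one. If measurable $f,f_i\ge0$ satisfy $f(\sum_i\theta_i\mathbf y_i)\ge\prod_if_i(\mathbf y_i)^{\theta_i}$ for all $\mathbf y_i$, then $\int f\ge\prod_i(\int f_i)^{\theta_i}$. In particular, marginals of log-concave functions are log-concave.
- **Isoperimetry.** For a closed set $A$ and the unit ball $B$, $\gamma(A+\epsilon B)\ge\Phi(\Phi^{-1}(\gamma(A))+\epsilon)$.
- **Concentration.** If $f$ is 1-Lipschitz and $t\ge0$, each of the events $\pm(f(\mathbf g)-\mathbb Ef(\mathbf g))\ge t$ has probability at most $e^{-t^2/2}$.
- **Sudakov minoration.** If $m$ of the points $\mathbf x_j$ have pairwise distances at least $\delta$, then $\mathbb E\max_j\langle\mathbf g,\mathbf x_j\rangle\ge c\delta\sqrt{\log m}$.

In the first two lemmas, $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^d$ are arbitrary unit vectors.

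**Lemma 1.** *For all $t_1,\dots,t_n\in[-\infty,\infty]$,*

$$\mathbb P\big(\langle\mathbf g,\mathbf u_i\rangle<t_i\text{ for all }i\big)\ge\exp\Big(-\sum_i\bar\Phi(t_i)\Big)-C\sum_i\bar\Phi(t_i)^{3/2}.$$

*Proof.* For $Z\sim\mathcal N(0,1)$, let

$$\tau(s):=\mathbb E[s-Z\mid Z\le s]=s+\varphi(s)/\Phi(s).$$

Its derivative is $\operatorname{Var}(Z\mid Z\le s)>0$, and it maps $\mathbb R$ onto $(0,\infty)$. For a polyhedron $P$ with the origin in its interior, put

$$F(P):=\inf_{\boldsymbol\theta\in\mathbb R^d}\mathbb E\big[\mathbf 1_P(\mathbf g)e^{\langle\boldsymbol\theta,\mathbf g\rangle}\big].$$

Then $F(\mathbb R^d)=1$ and $F(P)\le\gamma(P)$. Let $\mathbf u$ be a unit vector, $t=\tau(s)$, and $H=\{\mathbf y:\langle\mathbf y,\mathbf u\rangle\le t\}$. We claim that

$$F(P\cap H)\ge\Phi(s)F(P).\tag{3}$$

Since $P\cap H$ contains a neighborhood of the origin, the expectation defining $F(P\cap H)$ tends to infinity with $\|\boldsymbol\theta\|$. It therefore has a minimizer $\boldsymbol\theta$, at which its gradient vanishes. The function

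$$h(a):=\mathbb E\big[\mathbf 1_P(\mathbf g)e^{\langle\boldsymbol\theta,\mathbf g\rangle}\mid\langle\mathbf g,\mathbf u\rangle=a\big]$$

is finite, log-concave and positive near $0$. It satisfies

$$\int_{-\infty}^th\varphi=F(P\cap H),\qquad\int_{\mathbb R}h\varphi\ge F(P),\qquad\int_{-\infty}^ta\,h(a)\varphi(a)\,da=0.$$

If $h$ vanishes on $(t,\infty)$, then (3) follows. Otherwise $h(t)>0$. Choose $\delta\in\mathbb R$ so that $\ell(a)=h(t)e^{\delta(a-t)}$ satisfies $\int_{-\infty}^t\ell\varphi=\int_{-\infty}^th\varphi$. This is possible because the left side decreases continuously from $\infty$ to $0$ as $\delta$ increases.

The function $\log h-\log\ell$ is concave and vanishes at $t$, so $J=\{h\ge\ell\}$ is an interval containing $t$. Equality of the integrals forces $J$ to contain a point to the left of $t$. Concavity then gives $h\le\ell$ on $(t,\infty)$.

Let $a_0=\inf J$. If $a_0=-\infty$, then $h=\ell$ almost everywhere on $(-\infty,t]$. Otherwise $(a-a_0)(h(a)-\ell(a))\ge0$ there. In both cases

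$$\int_{-\infty}^ta\,\ell(a)\varphi(a)\,da\le\int_{-\infty}^ta\,h(a)\varphi(a)\,da=0.$$

Now $\ell\varphi$ is proportional to the density of $\mathcal N(\delta,1)$, whose conditional mean on $(-\infty,t]$ is $t-\tau(t-\delta)$. Thus $\tau(t-\delta)\ge t=\tau(s)$, that is, $t-\delta\ge s$. Consequently

$$\frac{\int_{-\infty}^th\varphi}{\int_{\mathbb R}h\varphi}\ge\frac{\int_{-\infty}^t\ell\varphi}{\int_{\mathbb R}\ell\varphi}=\Phi(t-\delta)\ge\Phi(s),$$

which proves (3).

Define $\omega(t)=\Phi(\tau^{-1}(t))$ for $0<t<\infty$, $\omega(t)=0$ for $t\le0$, and $\omega(\infty)=1$. Iterating (3) shows that the probability in the lemma is at least $\prod_i\omega(t_i)$.

As $t=\tau(s)\to\infty$, we have $t-s\le2\varphi(s)$, and hence $\varphi(s)/\varphi(t)\to1$. Therefore $\Phi(t)-\Phi(s)\le2\varphi(s)^2=O(\bar\Phi(t)^{3/2})$. Since $0\le e^{-x}-(1-x)\le x^2$ for $x\ge0$, we obtain

$$0\le e^{-\bar\Phi(t)}-\omega(t)\le C\bar\Phi(t)^{3/2}$$

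for large $t$, and then for all $t$ by enlarging $C$. The lemma follows from $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$ for $a_i,b_i\in[0,1]$. □

The second lemma treats bounded intervals.

**Lemma 2.** *If the intervals $I_1,\dots,I_n$ have total length $2w<\infty$, then*

$$\mathbb P\big(\langle\mathbf g,\mathbf u_i\rangle\notin I_i\text{ for all }i\big)\ge2\bar\Phi(w).$$

*Proof.* Discarding null events, we may assume $I_i=(a_i-w_i,a_i+w_i)$ with $w_i>0$. For $\boldsymbol\sigma\in\{\pm1\}^n$, put $\mathbf z_{\boldsymbol\sigma}=\sum_i\sigma_iw_i\mathbf u_i$. Given $\mathbf y\in\mathbb R^d$, let $\boldsymbol\sigma(\mathbf y)$ be the lexicographically first maximizer of

$$\tfrac12\|\mathbf y+\mathbf z_{\boldsymbol\sigma}\|^2-\sum_i\sigma_iw_ia_i,$$

and set $T(\mathbf y)=\mathbf y+\mathbf z_{\boldsymbol\sigma(\mathbf y)}$. Flipping $\sigma_i$ changes the objective by $2w_i^2-2\sigma_iw_i(\langle T(\mathbf y),\mathbf u_i\rangle-a_i)$, which must be nonpositive. Thus $\langle T(\mathbf y),\mathbf u_i\rangle\notin I_i$ for every $i$.

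Adding the optimality inequalities at two points gives $\langle\mathbf y-\mathbf y',\mathbf z_{\boldsymbol\sigma(\mathbf y)}-\mathbf z_{\boldsymbol\sigma(\mathbf y')}\rangle\ge0$, so $T$ is injective. It is also a translation on each of finitely many measurable pieces. The required probability is therefore at least

$$\gamma(T(\mathbb R^d))=(2\pi)^{-d/2}\int e^{-\|T(\mathbf y)\|^2/2}\,d\mathbf y\ge\int f,\qquad f(\mathbf y):=(2\pi)^{-d/2}\min_{\boldsymbol\sigma}e^{-\|\mathbf y+\mathbf z_{\boldsymbol\sigma}\|^2/2}.$$

Let $\theta_i=w_i/w$ and $f_i(\mathbf y)=(2\pi)^{-d/2}\min_\pm e^{-\|\mathbf y\pm w\mathbf u_i\|^2/2}$. We have

$$\sum_i\theta_i\mathbf y_i+\mathbf z_{\boldsymbol\sigma}=\sum_i\theta_i(\mathbf y_i+\sigma_iw\mathbf u_i),$$

so convexity of the squared norm gives $f(\sum_i\theta_i\mathbf y_i)\ge\prod_if_i(\mathbf y_i)^{\theta_i}$. Each $f_i$ has integral $\int_{\mathbb R}\varphi(|a|+w)\,da=2\bar\Phi(w)$. The Prékopa–Leindler inequality finishes the proof. □

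For the next two lemmas, let $\mathcal C\subseteq\mathbb R^{d_h}$ be a polyhedral cone with $p=\gamma(\mathcal C)>0$. Its barycenter is $\boldsymbol\mu=\mathbb E[\mathbf q\mid\mathbf q\in\mathcal C]$, where $\mathbf q$ is standard Gaussian.

**Lemma 3.** *(a) For every $\boldsymbol\theta$, $\ \mathbb E[e^{\langle\boldsymbol\theta,\mathbf q\rangle}\mid\mathbf q\in\mathcal C]\le e^{\langle\boldsymbol\theta,\boldsymbol\mu\rangle+\|\boldsymbol\theta\|^2/2}$.*

*(b) If $p=\bar\Phi(v)$ with $v>0$, there is a unit vector $\mathbf e$ such that $\langle\cdot,\mathbf e\rangle\ge0$ on $\mathcal C$ and $\langle\boldsymbol\mu,\mathbf e\rangle\le\|\boldsymbol\mu\|^2/v$.*

*Proof.* The function

$$\boldsymbol\theta\mapsto\gamma(\mathcal C-\boldsymbol\theta)=e^{-\|\boldsymbol\theta\|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal C}(\mathbf q)e^{\langle\boldsymbol\theta,\mathbf q\rangle}\big]$$

is log-concave, and its logarithm has gradient $\boldsymbol\mu$ at the origin. Hence $\gamma(\mathcal C-\boldsymbol\theta)\le pe^{\langle\boldsymbol\theta,\boldsymbol\mu\rangle}$, which is (a).

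For (b), write $\mathcal C=\bigcap_l\{\langle\cdot,\mathbf e_l\rangle\ge0\}$ with finitely many unit vectors $\mathbf e_l$, and let $r=\min_l\langle\boldsymbol\mu,\mathbf e_l\rangle>0$. Checking each constraint shows that $\mathcal C+\epsilon rB\subseteq\mathcal C-\epsilon\boldsymbol\mu$ for $\epsilon\ge0$. By isoperimetry,

$$\Phi(-v+\epsilon r)\le\gamma(\mathcal C-\epsilon\boldsymbol\mu)\le pe^{\epsilon\|\boldsymbol\mu\|^2}.$$

The outer terms agree at $\epsilon=0$, and comparing their derivatives there gives $r\varphi(v)\le p\|\boldsymbol\mu\|^2$. Since $p\le\varphi(v)/v$, a minimizing $\mathbf e_l$ has the required properties. □

We can now bound the probability that a cone receives no query. Define

$$G(\lambda):=2\bar\Phi\big(\sqrt{\pi/2}\,\lambda\big),\qquad\lambda\ge0.$$

Since $G'(\lambda)=-e^{-\pi\lambda^2/4}$, this function is decreasing, convex and 1-Lipschitz. It is also log-concave with $G(0)=1$ and $G'(0)=-1$, so $G(\lambda)\le e^{-\lambda}$.

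**Lemma 4.** *Let $N=\#\{i:\mathbf W_q^\top\mathbf u_i\in\mathcal C\}$ and $\lambda=np$.*

*(a) $\mathbb P(N=0)\ge e^{-\lambda}-C\lambda e^{-\|\boldsymbol\mu\|^2/6}$.*

*(b) If $\mathbf e$ is a unit vector with $\langle\cdot,\mathbf e\rangle\ge0$ on $\mathcal C$, and $r=\langle\boldsymbol\mu,\mathbf e\rangle$, then $\mathbb P(N=0)\ge G(\lambda)-2\lambda r^{2/3}$.*

*Proof.* For any unit vector $\mathbf e$, we can write $\mathbf q_i=\langle\mathbf g,\mathbf u_i\rangle\mathbf e+\mathbf b_i$ with $\mathbf b_i\perp\mathbf e$. Here $\mathbf g=\mathbf W_q\mathbf e$ is standard Gaussian and independent of $(\mathbf b_1,\dots,\mathbf b_n)$, and each $\mathbf b_i$ is standard Gaussian in $\mathbf e^\perp$. The union bound $\mathbb P(N=0)\ge1-\lambda$ settles the cases $\boldsymbol\mu=\mathbf 0$ in (a) and $r>1$ in (b), so we exclude them.

(a) Take $\mathbf e=\boldsymbol\mu/\|\boldsymbol\mu\|$. This vector lies in the convex cone $\mathcal C$. Hence, for $\mathbf b\perp\mathbf e$, there is $t(\mathbf b)\in[-\infty,\infty]$ such that $a\mathbf e+\mathbf b\in\mathcal C$ exactly when $a\ge t(\mathbf b)$. Note that $\mathbb E\bar\Phi(t(\mathbf b_i))=p$. Apply Lemma 1 conditionally on the $\mathbf b_i$, and then Jensen's inequality:

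$$\mathbb P(N=0)\ge e^{-\lambda}-Cn\,\mathbb E\big[\bar\Phi(t(\mathbf b_1))^{3/2}\big].$$

The identity $\bar\Phi(t)^{3/2}=\frac32\int_t^\infty\bar\Phi(a)^{1/2}\varphi(a)\,da$ gives

$$\mathbb E\big[\bar\Phi(t(\mathbf b_1))^{3/2}\big]=\tfrac32\,p\;\mathbb E\big[\bar\Phi(\langle\mathbf q,\mathbf e\rangle)^{1/2}\mid\mathbf q\in\mathcal C\big].$$

For all real $a$ and $s\ge0$, we have $\bar\Phi(a)\le e^{-sa+s^2/2}$. By Lemma 3(a), the last conditional expectation is thus at most $\exp(-s\|\boldsymbol\mu\|/2+3s^2/8)$. Taking $s=2\|\boldsymbol\mu\|/3$ proves (a).

(b) We have $r>0$ because $p>0$. Put $a=r^{1/3}$ and $\mathcal C'=\mathcal C\cap\{\langle\cdot,\mathbf e\rangle\le a\}$. Markov's inequality gives $\gamma(\mathcal C\setminus\mathcal C')\le pr/a$. So the probability that some query falls in $\mathcal C\setminus\mathcal C'$ is at most $\lambda r^{2/3}$.

The section $I_i=\{x:x\mathbf e+\mathbf b_i\in\mathcal C'\}$ is a possibly empty interval in $[0,a]$. Its length therefore satisfies $\varphi(a)\,\mathbb E|I_i|\le p$. Lemma 2, applied conditionally on the $\mathbf b_i$, and Jensen's inequality give

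$$\mathbb P(\text{no query lies in }\mathcal C')\ge2\bar\Phi\Big(\frac{\lambda}{2\varphi(a)}\Big)=G\big(\lambda e^{a^2/2}\big)\ge G(\lambda)-\lambda r^{2/3}.$$

The last step uses $e^{x/2}\le1+x$ on $[0,1]$. Combining the two estimates proves (b). □

We turn to the main results. Write $\boldsymbol\mu_j$ for the barycenter of $\mathcal C_j$ whenever $\lambda_j>0$.

**Proof of Theorem 1.** For $\beta>0$, let $J_\beta=\{j:\lambda_j>0,\ \|\boldsymbol\mu_j\|\le\beta\}$. In (2), use Lemma 4(a) for the cells of positive measure outside $J_\beta$, and use $\mathbb P(N_j\ge1)\le\min(1,\lambda_j)$ on $J_\beta$. Concavity gives $\sum_j(1-e^{-\lambda_j})\le(1-e^{-1})n$, so

$$\mathbb E_{\mathbf W_q}R\le(1-e^{-1})n+Cne^{-\beta^2/6}+\sum_{j\in J_\beta}\min(1,\lambda_j).\tag{4}$$

Let $M(\mathbf q)=\max_l\langle\mathbf q,\mathbf k_l-\mathbf k_1\rangle\ge0$. Its conditional mean on $\mathcal C_j$ is $\langle\boldsymbol\mu_j,\mathbf k_j-\mathbf k_1\rangle$. If $j\in J_\beta$ and $\|\mathbf k_j-\mathbf k_1\|\le L$, this mean is at most $\beta L$, and Markov's inequality yields

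$$\lambda_j\le2n\,\gamma\big(\mathcal C_j\cap\{M\le2\beta L\}\big).\tag{5}$$

Both parts of the theorem are trivial when the relevant $\kappa$ vanishes, so assume it is positive.

(i) Rescale the keys to have diameter one, and write $\kappa=\kappa(\mathbf K)$. Then $M$ is 1-Lipschitz with Gaussian mean $\kappa$. Take $L=1$ and $\beta=\kappa/4$. Summing (5) and using concentration,

$$\sum_{j\in J_\beta}\lambda_j\le2n\,\gamma(M\le\kappa/2)\le2ne^{-\kappa^2/8}.$$

Substitution in (4) proves (i).

(ii) Rescale the tokens to have diameter one, and write $\kappa=\kappa(\mathbf X)$. Take $L=\sqrt{d_h}+\kappa/4$ and $\beta=\kappa/16$. Each $\mathbf k_j-\mathbf k_1$ is a standard Gaussian vector multiplied by a scalar in $[0,1]$. By concentration, the expected number of $j$ with $\|\mathbf k_j-\mathbf k_1\|>L$ is at most $ne^{-\kappa^2/32}$.

On the cell of any other key we have $M(\mathbf q)\le L\|\mathbf q\|$. Summing (5) over those keys in $J_\beta$ gives

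$$\mathbb E_{\mathbf W_k}\sum_{j\in J_\beta}\min(1,\lambda_j)\le ne^{-\kappa^2/32}+2n\,\mathbb P(E),\qquad E:=\big\{M(\mathbf q)\le\kappa L/8,\ M(\mathbf q)\le L\|\mathbf q\|\big\},\tag{6}$$

where $\mathbf q$ is standard Gaussian and independent of $\mathbf W_k$.

The vector $\mathbf W_k\mathbf q/\|\mathbf q\|$ is standard Gaussian in $\mathbb R^d$. Thus $Y=M(\mathbf q)/\|\mathbf q\|$ has the law of $\max_l\langle\mathbf g,\mathbf x_l-\mathbf x_1\rangle$, and $\mathbb P(Y\le\kappa/2)\le e^{-\kappa^2/8}$. There are two cases.

- If $\sqrt{d_h}\le\kappa/4$, then $L\le\kappa/2$, so $E$ implies $Y\le\kappa/2$.
- If $\sqrt{d_h}>\kappa/4$, then $L\le2\sqrt{d_h}$. So $E$ implies that $Y\le\kappa/2$ or $\|\mathbf q\|^2\le d_h/4$. By the Chernoff bound, the latter event has probability at most $(e^{3/4}/4)^{d_h/2}\le e^{-d_h/4}\le e^{-\kappa^2/64}$.

In both cases $\mathbb P(E)\le2e^{-\kappa^2/64}$. Averaging (4) over $\mathbf W_k$ and applying (6) proves (ii). □

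**Proof of Corollary 1.** For (a), normalize the tokens. Their diameter is at most $2$, and $m$ of them have pairwise distances at least $\sqrt{2(1-\rho)}$. Sudakov minoration gives $\kappa(\mathbf X)^2\ge c(1-\rho)\log m$, and Theorem 1(ii) applies.

For (b) and (c), let $S\subseteq[n]$ index some number of the longest tokens, and rescale $\mathbf X$ so that $\min_{j\in S}\|\mathbf x_j\|=1$. Form $\mathbf X'$ by replacing $\mathbf x_j$ with $\mathbf u_j$ for $j\in S$. All rows of $\mathbf X'$ lie in the unit ball, so $\kappa(\mathbf X')\ge w/2$, where $w=\mathbb E\max_j\langle\mathbf g,\mathbf x_j'\rangle$.

The replacement preserves the query directions and the signs of the scores, and it only shortens keys in $S$. A row that selects a key outside $S$ with a positive score therefore still selects that key. Each score row of $\mathbf X'$ is, up to a positive factor, distributed as $(\langle\mathbf g,\mathbf x_j'\rangle)_j$. By concentration, it has no positive entry with probability at most $e^{-w^2/2}$. Hence

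$$\mathbb ER(\mathbf X)\le\mathbb ER(\mathbf X')+|S|+ne^{-w^2/2}\le\big(1-e^{-1}+Ce^{-cw^2}\big)n+|S|.$$

For (b), take $|S|=\lceil\sqrt n\rceil$. Sudakov minoration gives $w^2\ge c(1-\rho)\log n$.

For (c), put $r=n/\|\boldsymbol\Gamma\|_{\rm op}\le n$. We may assume $r\ge256$, and we take $|S|=\lceil n/\sqrt r\rceil\le 2n/\sqrt r$. Since $\sum_j\langle\mathbf u_i,\mathbf u_j\rangle^2\le\|\boldsymbol\Gamma\|_{\rm op}$, each token has cosine above $1/2$ with at most $4n/r$ tokens. A maximal subset of $S$ with pairwise cosines at most $1/2$ thus has at least $\sqrt r/4$ elements. This gives $w^2\ge c\log r$, as required. □

**Proof of Theorem 2.** By enlarging $C$, we may assume that $n$ is large. Let

$$\ell(\lambda):=1-G(1)+e^{-\pi/4}(\lambda-1)$$

be the tangent at $\lambda=1$ to the concave function $1-G$. We show that every $j$ satisfies

$$\mathbb P(N_j\ge1)\le\ell(\lambda_j)+C(\log n)^{-1/4}.\tag{7}$$

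This is clear if $\lambda_j=0$, because $\ell(0)\ge0$. It is also clear if $\lambda_j>2$, because $\ell(2)>1$. Otherwise $0<\gamma(\mathcal C_j)\le2/n$, so $\gamma(\mathcal C_j)=\bar\Phi(v)$ with $v\ge\sqrt{\log n}$.

- If $\|\boldsymbol\mu_j\|^2\ge2\log\log n$, then Lemma 4(a) and $e^{-\lambda}\ge G(\lambda)$ give $\mathbb P(N_j=0)\ge G(\lambda_j)-C(\log n)^{-1/3}$.
- If $\|\boldsymbol\mu_j\|^2<2\log\log n$, then Lemma 3(b) supplies a direction for Lemma 4(b) with $r\le2\log\log n/\sqrt{\log n}$. Hence $\mathbb P(N_j=0)\ge G(\lambda_j)-C(\log n)^{-1/4}$.

Since $1-G\le\ell$, this proves (7). Finally, (2) gives $\sum_j\ell(\lambda_j)=n(1-G(1))=n\operatorname{erf}(\sqrt\pi/2)$, and summing (7) over $j$ proves the theorem. □
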